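# Submodular meets Finite Memory: How Much History Does Causal Subset Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sensor placement selects $k$ of $N$ random processes so as to maximize the directed information to the others. This objective is submodular, but in practice it is evaluated with only $d$ steps of history. We determine the cost of the truncation. For Markov networks with mixing time $\tau$, optimizing the truncated objective loses a fraction $\Theta(\min\{1,\tau N/(dk)\})$ of the optimum in the worst case. Once $d\gg\tau N/k$, random greedy keeps essentially its $1/e$ guarantee, although the function it sees need not be submodular. When $d\ll\tau N/k$, both greedy and exhaustive search can return sets that carry no directed information at all. We also characterize the truncated objectives, and find the order of their submodularity index and of their approximability. The main tool is an alphabet-free inequality: the information that one part of a Markov chain has accumulated about the other is at most a constant times the mixing time times their mutual information rate.

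## 1 Introduction

Monitoring a network of interacting processes, such as pollutant levels or neural signals, often means choosing a few sites that drive the rest. Zhou and Spanos [1] formulated this task as maximizing the directed information (DI) from a set to its complement. They showed that the objective is submodular, so that the random greedy algorithm of [2] applies. For objectives that are not submodular, they introduced the submodularity index (SmI).

DI conditions on the entire past. An estimator with contexts of bounded depth (five in the experiments of [1]) targets a truncated quantity, a form of transfer entropy [3]. The two agree when the receiving process is itself Markov [4]. In sensor placement, however, the receiver is an arbitrary subset of the network, and it typically has infinite memory even if the whole network is first order. We therefore ask how much history is needed for the guarantee to survive.

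In the literature, truncation is usually analyzed for a single process. Birch [5] proved exponential convergence of conditional entropies, at a rate that depends on the smallest transition probabilities. Sharan, Kakade, Liang and Valiant [6] proved that the error is at most $(\log n)/d$ for $n$ hidden states, and that this order is tight. Neither bound scales with the information that actually flows in the network, so neither gives an approximation ratio. Even a small relative error would not suffice, since the general guarantee of Horel and Singer [7] for greedy needs an error of order $1/k$. Closest to our question, Kitazono, Kanai and Oizumi [8] note that a symmetrized depth-one objective is not submodular, and study empirically how submodular algorithms perform on it.

In this work we show that the answer depends on the single ratio $\rho=\tau N/(dk)$. Our contributions are: (1) At every finite depth, we identify the cone of truncated objectives. It consists of cost-sharing functions, which can be far from submodular. (2) We bound the truncation error and the SmI by $O(\tau/d)$ times the largest information flow. These bounds need no positivity assumption and contain no factor of the alphabet size or the budget. (3) We give matching examples for all $d$, $\tau\ge3$ and $k\le N/3$, and a matching hardness result.

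Section 2 fixes notation. Section 3 characterizes the truncated objectives, Section 4 gives the guarantees, and Section 5 shows that they are tight. All proofs are in the supplementary material at the end.

## 2 Preliminary

**Networks and Mixing** A *network* is a stationary Markov chain $(X_{i,t})_{i\in V}$, $t\in\mathbb Z$, with finite alphabets and $|V|=N$. Chains of higher order are covered by stacking consecutive values, which shifts the depth. For $S\subseteq V$ we write $\bar S=V\setminus S$, $S_t=(X_{i,t})_{i\in S}$ and $S_a^b=(S_a,\dots,S_b)$.

The network has *mixing time at most $\tau$* if the $\tau$-step laws from any two states are within total variation distance $1/4$, both for the chain and for its time reversal. Up to a factor 2, the least such $\tau$ is the larger of the two usual mixing times. After $j\tau$ steps the distance is at most $4^{-j}$ [9].

**Directed Information** For $d\ge1$, the *depth-$d$ objective* is

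$$f_d(S)=I(S_{-d}^{0};\bar S_0\mid \bar S_{-d}^{-1}).$$

By stationarity, the objective of [1] is $\mathcal I(S^n\to\bar S^n)=\sum_{d=1}^n f_d(S)$. Put $h_d(T)=H(T_0\mid T_{-d}^{-1})$ and $g(S)=H(S_0\mid V_{-1})$. The Markov property gives

$$f_d(S)=h_d(\bar S)+g(S)-g(V).\tag{1}$$

As $d$ grows, $h_d$ decreases to the entropy rate $h$, and $f_d$ decreases to the DI rate $f_\infty$. Both $h$ and $g$ are submodular, so $f_\infty$ is submodular, as shown in [1].

The mutual information rate across a cut is $\Phi(S)=h(S)+h(\bar S)-h(V)$. Let $F=\max_{S\subseteq V}f_\infty(S)$. Since $g(S)+g(\bar S)\ge g(V)=h(V)$,

$$\Phi(S)\le f_\infty(S)+f_\infty(\bar S)\le 2F.\tag{2}$$

**Submodularity Index and Random Greedy** For disjoint sets $O$ and $A$, the local index of [1] is

$$\varphi_f(O,A)=\sum_{x\in O}\big[f(A\cup x)-f(A)\big]-\big[f(A\cup O)-f(A)\big].$$

We write $\lambda_f$ for its minimum over all disjoint $O,A$. This is the SmI with no restriction on location or cardinality.

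Random greedy [2] starts from $\emptyset$ and runs for $k$ rounds. In each round it ranks the unselected nodes, together with $k$ "do nothing" options, by marginal gain. It then picks one of the best $k$ uniformly at random.

We use three published facts.

**Fact 1** [10] *If any two rows of a stochastic matrix $K$ are within total variation distance $\eta$, then $D(\mu K\|\nu K)\le\eta D(\mu\|\nu)$.*

**Fact 2** [2] *If $f\ge0$ is submodular and a random set $R$ contains each element with probability at most $q$, then $Ef(R)\ge(1-q)f(\emptyset)$.*

**Fact 3** [11] *For some $\alpha\in(0,1)$, minimum vertex cover in cubic graphs is NP-hard to approximate within $1+\alpha$.*

## 3 Problem Formulation and Submodularity Analysis

**Sensor Placement with a Finite Window** Given a budget $1\le k\le N$, the goal is to come close to

$$\mathrm{OPT}=\max_{|S|\le k}f_\infty(S),$$

while the problem actually solved is

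$$\underset{|S|\le k}{\operatorname{argmax}}\ f_d(S).\tag{WIN}$$

We assume exact access to $f_d$. Every loss below is thus caused by the window, and more data would not remove it.

**What Remains of Submodularity** The property that survives truncation comes from cooperative game theory.

**Definition 1** *A set function is cross-monotone if it can be written as $f(S)=\sum_{i\notin S}\xi_i(S)$, where each $\xi_i$ is nondecreasing on the subsets of $V\setminus i$ and $\xi_i(\emptyset)=0$.*

In other words, the cost $f(S)$ can be divided among the members of $\bar S$ so that nobody's share rises when $\bar S$ grows [12].

**Theorem 1** *Fix $V$ and any finite $d\ge1$. The closure of $\{cf_d\}$, over all $c>0$ and all networks on $V$, is exactly the cone of cross-monotone functions. Networks with finite mixing time suffice.*

The cone does not shrink as $d$ grows, and it contains very hard objectives. For example, take a graph without isolated vertices and let $\xi_i(S)$ indicate that $S$ contains all neighbors of $i$. The maximum of $f$ is then the independence number. A useful guarantee must therefore compare $d$ with a time scale of the network.

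## 4 Submodularity Index and Performance Guarantee

**Stored Information versus Information Flow** The following inequality supplies that time scale.

**Theorem 2** *There is an absolute constant $C$ such that, in every network with mixing time at most $\tau$ and for every $T\subseteq V$,*

$$I(T_{\le0};\bar T_0)\le C\tau\,\Phi(T).$$

*Only the mixing of the forward chain is used.*

When the two sides are identical copies of one chain, this is an entropy form of the counting lower bound on mixing times [9]. In general both sides of the inequality may be tiny compared with the entropies involved, so no additive error can be afforded in the proof. From now on, $C$ denotes this constant.

Combining Theorem 2 with the telescoping argument used in [6] bounds the truncation error.

**Proposition 1** *For every $T\subseteq V$,*

$$d\,[h_d(T)-h(T)]\le H(T_1^d\mid T_0)-d\,h(T)\le C\tau\,\Phi(T).$$

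*In particular, $0\le f_d(S)-f_\infty(S)\le C\frac{\tau}{d}\Phi(S)\le 2C\frac\tau d F$.*

**SmI of the Truncated Objective** Applying Proposition 1 to each term of $\varphi_{f_d}(O,A)$ would lose a factor $|O|$. The next result shows that these errors do not add up.

**Theorem 3** *For every network with mixing time at most $\tau$, $\ \lambda_{f_d}\ge-4C\frac{\tau}{d}F$.*

This shortens the window that greedy needs from order $\tau N$ to order $\tau N/k$.

**Theorem 4** *Let $\rho=\tau N/(dk)$. Every solution $\hat S$ of (WIN), and the output $S^g$ of random greedy run on $f_d$, satisfy*

$$f_\infty(\hat S)\ge(1-4C\rho)\,\mathrm{OPT},\qquad Ef_\infty(S^g)\ge\Big(\frac1e-12C\rho\Big)\mathrm{OPT}.$$

Note that a smaller budget calls for a longer window. Information can flow into $S$, wait there, and return after the window has forgotten it. The truncated objective credits this echo to $S$, and the flow into a small set can be about $N/k$ times the best flow out of one.

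## 5 Tight Examples and Applications

**Echo Networks** The construction has a *dealer* $b$ and a set $A$ of *storage nodes*. Take a linear code $\mathcal C\subseteq\bigoplus_{a\in A}\mathbb F^{n_a}$ over a finite field, and a linear map $\sigma$ on $\mathcal C$. We regard $w\in\mathcal C$ as a list of shares $w|_a$ of the secret $\sigma(w)$, as in secret sharing [13, 14].

Let $w_t^j$, for $1\le j\le m$ and $t\in\mathbb Z$, be independent and uniform in $\mathcal C$. Put $w^0_t=0$ and $y_t^j=w_t^j-w_{t-L}^{j-1}$. For a set $\mathcal L$ of $p$ lags, define

$$X_{a,t}=\big(w_s^j|_a:\ 1\le j\le m,\ t-L\le s<t\big),\qquad X_{b,t}=\big(y^1_t,\dots,y^m_t;\ \sigma(w^m_{t-l}),\ l\in\mathcal L\big).$$

We use two types of parameters.

- *Type I* replays each secret many times: $m=1$, $L=p(d+1)$ and $\mathcal L=\{d+1,2(d+1),\dots,L\}$.
- *Type II* masks each codeword afresh many times: $p=1$, $\mathcal L=\{L\}$, $L\ge2$ and $mL>d$.

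In Type II, the echo can last much longer than the mixing time.

**Lemma 1** *Both types are networks with mixing time at most $L+1$. For uniform $w\in\mathcal C$, let $\gamma(S)=H(\sigma(w)\mid w|_{A\setminus S})$ and $\beta(S)=H(w|_{A\setminus S})$. Then*

$$\big(f_d(S),f_\infty(S)\big)=\begin{cases}(p\gamma(S),\ 0)&b\notin S,\\ (m\beta(S),\ m\beta(S))&b\in S.\end{cases}$$

*For all $d\ge1$ and $\tau\ge3$, one can choose parameters with $L+1\le\tau$ and $p/m\ge\tau/(6d)$.*

**Lower Bounds** Echo networks match the results of Section 4 up to constants.

**Theorem 5** *Let $d\ge1$ and $\tau\ge3$.*

*(a) Some three-node network with mixing time at most $\tau$ has $\lambda_{f_d}\le-\frac{\tau}{6d}F<0$.*

*(b) For every $k\le N/3$, some network with mixing time at most $\tau$ and $\mathrm{OPT}>0$ has the following property. Every solution of (WIN), and every possible output of random greedy on $f_d$, satisfies*

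$$f_\infty(S)\le\max\{0,\,1-\rho/72\}\cdot\mathrm{OPT}.$$

Thus the worst-case relative loss of (WIN) is $\Theta(\min\{1,\rho\})$.

One may also regard $f_d$ as an objective in its own right. The same ratio then governs its computational difficulty. Call a network *linear* if its state is an explicitly given linear function of a sliding window of i.i.d. uniform vectors over a prime field.

**Theorem 6** *Fix $d\ge1$, $\tau\ge3$ and an integer $N/k\ge3$. On linear networks with mixing time at most $\tau$, (WIN) has a randomized polynomial-time $O(1+\rho)$-approximation. It has no $c\rho$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both $c>0$ and the implied constant are absolute.*

**Application: Minimum Information Partition** Stochastic interaction at depth $d$ is $\Phi_d(S)=h_d(S)+h_d(\bar S)-h(V)$. The case $d=1$ is minimized heuristically in [8]. Applying Proposition 1 to both sides of the cut gives the following.

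**Corollary 1** *We have $\Phi\le\Phi_d\le(1+2C\tau/d)\,\Phi$. Hence a nontrivial cut that minimizes the symmetric submodular function $\Phi$ also minimizes $\Phi_d$ within a factor $1+2C\tau/d$.*

## 6 Conclusion

In the worst case, a history of order $\tau N/k$ is necessary and sufficient for causal sensor placement. The same scale marks where the truncated problem stops having a constant-factor approximation. We have not optimized the constants. The upper bounds hold for all finite alphabets, while the examples use alphabets that grow with the parameters. The sharp threshold for binary or scalar Gaussian processes is not determined here.

# Supplementary Material

## 1. Proofs of the Upper Bounds

**Proof of Theorem 2** Write $Y_t=T_t$ and $Z_t=\bar T_t$, and let $\pi$ be the law of $Z_0$. Logarithms are natural. Let $P$ be the law of $(Y_t,Z_t)_{t\le0}$, with expectation $E$, and put $\delta=\tau\Phi(T)$. Let $\mathcal F_j$ be generated by both processes up to time $-j\tau$. *Block $j$* is the time interval $(-j\tau,-(j-1)\tau]$.

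*Step 1: disconnecting the two sides.* Define $Q_j$ by following $P$ up to time $-j\tau$ and then continuing $Y$ and $Z$ independently, each according to its conditional law given its own past. Then $Q_0=P$. Under every $Q_j$, each of $Y$ and $Z$ separately has its true law.

The measures $Q_{j-1}$ and $Q_j$ differ only in how block $j$ is drawn. Hence $dQ_{j-1}/dQ_j=e^{\iota_j}$, where

$$\iota_j=\log\frac{P(\text{block }j\text{ of }(Y,Z)\mid\mathcal F_j)}{P(\text{block }j\text{ of }Y\mid Y_{\le-j\tau})\;P(\text{block }j\text{ of }Z\mid Z_{\le-j\tau})}.$$

The variable $\iota_j$ is $\mathcal F_{j-1}$-measurable, and $Q_{j-1}=P$ on $\mathcal F_{j-1}$. Therefore

$$\frac{dP}{dQ_j}=e^{\iota_1+\dots+\iota_j},\qquad D(Q_{j-1}\|Q_j)=E\iota_j=\delta,\qquad Ee^{-\iota_j}\le1.$$

For every real $x$ we have $\min(x_+,x_+^2)\le3(x-1+e^{-x})$, where $x_+=\max(x,0)$. It follows that

$$E\min\big((\iota_j)_+,(\iota_j)_+^2\big)\le3\delta.\tag{3}$$

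*Step 2: a Hellinger bound.* Let $\mu_j$ be the law of $(Y_{\le0},Z_0)$ under $Q_j$, and let $\nu$ be the product of its two marginals, which do not depend on $j$. We must show that $D(\mu_0\|\nu)=O(\delta)$.

Put $K_j=P(Z_0\in\cdot\mid Z_{\le-j\tau})$. Under both $Q_j$ and $Q_{j+1}$, this is the law of $Z_0$ given $(Y_{\le0},Z_{\le-j\tau})$. To sample from $K_j$, draw the full state at time $-j\tau$ from its posterior given $Z_{\le-j\tau}$, run the chain for $j\tau$ steps, and project. In particular, $\|K_j-\pi\|_{TV}\le4^{-j}$, so $\mu_j\to\nu$ in total variation.

Now condition on $Y_{\le0}$, whose law is the same under $Q_j$ and $Q_{j+1}$. Apply Fact 1 to the middle stage of this sampling, and ordinary data processing to the other two stages. Averaging gives

$$D(\mu_j\|\mu_{j+1})\le4^{-j}D(Q_j\|Q_{j+1})=4^{-j}\delta.$$

The metric $\mathsf H(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$ satisfies $\mathsf H^2\le D$. The triangle inequality along $\mu_j,\mu_{j+1},\dots$ then gives

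$$\mathsf H(\mu_j,\nu)^2\le4^{1-j}\delta.\tag{4}$$

For every event $\mathcal E$ we have $\sqrt{\mu_j(\mathcal E)}\le\sqrt{\nu(\mathcal E)}+\mathsf H(\mu_j,\nu)$, and so

$$\mu_j(\mathcal E)\le2\nu(\mathcal E)+8\cdot4^{-j}\delta.\tag{5}$$

*Step 3: a random look-back time.* Hellinger distance does not control large likelihood ratios, so we treat them separately. Let $G_j=\{K_j(Z_0)\le2\pi(Z_0)\}$, and let $J$ be the first $j\ge1$ for which $G_j$ occurs. For an event $\mathcal E$ determined by $(Y_{\le0},Z_0)$, conditioning on $(Y_{\le0},Z_{\le-j\tau})$ gives

$$Q_j(\mathcal E\cap G_j)\le2\nu(\mathcal E).\tag{6}$$

The set $\mathcal B=\{z:K_j(z)>2\pi(z)\}$ is $\mathcal F_j$-measurable, and $\pi(\mathcal B)\le K_j(\mathcal B)-\pi(\mathcal B)\le4^{-j}$. By mixing, $P(Z_0\in\mathcal B\mid\mathcal F_j)\le2\cdot4^{-j}$. Hence, for all $j\ge1$,

$$P(J\ge j\mid\mathcal F_{j-1})\le2\cdot4^{1-j}.\tag{7}$$

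For an integer $n\ge1$, let $R_n$ be the event that $\iota_j>n/(4j^2)$ for some $j\le J$. The number of integers $n\ge1$ below $4j^2x$ is at most $16j^4\min(x_+,x_+^2)$. Since $\iota_j$ is $\mathcal F_{j-1}$-measurable, (7) and (3) give

$$\sum_{n\ge1}P(R_n)\le\sum_{j\ge1}2\cdot4^{1-j}\cdot16j^4\cdot3\delta=O(\delta).\tag{8}$$

*Step 4: the tail.* Let $\ell=\log(d\mu_0/d\nu)$. Fix an integer $n\ge8$ and let $\mathcal E=\{\ell>n\}$, so that $\nu(\mathcal E)\le e^{-n}P(\mathcal E)$.

Outside $R_n$ we have $dP/dQ_j\le e^{n/2}$ for all $j\le J$, because $\sum j^{-2}<2$. Split $\mathcal E\setminus R_n$ according to the value $j=\min(J,n)$, and change measure to $Q_j$. By (6) and (5),

$$\begin{aligned}P(\mathcal E)&\le P(R_n)+e^{n/2}\Big[\sum_{j=1}^{n-1}Q_j(\mathcal E\cap G_j)+\mu_n(\mathcal E)\Big]\\&\le P(R_n)+2ne^{-n/2}P(\mathcal E)+8\cdot2^{-n}\delta.\end{aligned}$$

Since $2ne^{-n/2}\le1/2$, we get $P(\ell>n)\le2P(R_n)+16\cdot2^{-n}\delta$. With (8), this yields

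$$E(\ell-8)_+\le\sum_{n\ge8}P(\ell>n)=O(\delta).$$

*Step 5: the remaining part.* Let $\psi(x)=x\min(\log x,8)-x+1$. The ratio $\psi(x)/(\sqrt x-1)^2$ is bounded on $[0,\infty)$, since it is continuous away from $1$ and has finite limits at $0$, $1$ and $\infty$. By (4),

$$E\min(\ell,8)=\int\psi(e^\ell)\,d\nu=O\big(\mathsf H(\mu_0,\nu)^2\big)=O(\delta).$$

Adding the two parts gives $I(Y_{\le0};Z_0)=E\ell=O(\delta)$. All implied constants are absolute. ∎

**Proof of Proposition 1** We have $H(T_1^d\mid T_0)=\sum_{s=1}^dh_s(T)\ge d\,h_d(T)$, which is the first inequality. Next, $d\,h(T)=H(T_1^d\mid T_{\le0})$, and past and future are independent given $V_0$. Therefore

$$H(T_1^d\mid T_0)-d\,h(T)=I(T_1^d;T_{<0}\mid T_0)\le I(\bar T_0;T_{<0}\mid T_0)\le I(T_{\le0};\bar T_0).$$

Apply Theorem 2, and then (1) and (2). ∎

**Proof of Theorem 3** Fix disjoint $O$ and $A$, and put $T=\bar A$ and $W=T\setminus O$. Since $g$ is submodular, (1) gives

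$$\varphi_{f_d}(O,A)\ge\sum_{x\in O}\big[h_d(T\setminus x)-h_d(T)\big]-\big[h_d(W)-h_d(T)\big].$$

Consider the stationary order-$d$ Markov chain on the nodes of $T$ whose blocks of length $d+1$ have the same law as $T_0^d$. Mark its information quantities with a tilde. Its entropy rate $\tilde h$ is submodular on the subsets of $T$. Also $\tilde h\le h_d$, with equality at $T$. Hence

$$\sum_{x\in O}\big[h_d(T\setminus x)-h_d(T)\big]\ge\sum_{x\in O}\big[\tilde h(T\setminus x)-\tilde h(T)\big]\ge\tilde h(W)-h_d(T),$$

and so

$$\varphi_{f_d}(O,A)\ge\tilde h(W)-h_d(W).\tag{9}$$

We bound the two terms separately. For the first,

$$d\,\tilde h(W)=\tilde H(W_1^d\mid W_{\le0})\ge\tilde H(W_1^d\mid T_{\le0})\ge H(W_1^d\mid T_0)-\tilde I(T_1^d;T_{<0}\mid T_0).$$

The last information equals $H(T_1^d\mid T_0)-d\,h_d(T)$. Since $h_d\ge h$, it is at most $C\tau\Phi(T)$ by Proposition 1. For the second term,

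$$d\,h_d(W)\le H(W_1^d\mid W_0)=H(W_1^d\mid T_0)+I(W_1^d;O_0\mid W_0).$$

Here $I(W_1^d;O_0\mid W_0)\le I(W_{\ge0};\bar W_0)\le C\tau\Phi(W)$. This is Theorem 2 for the time-reversed network, which has the same entropy rates. Substituting into (9) and using (2),

$$\varphi_{f_d}(O,A)\ge-C\frac\tau d\big[\Phi(T)+\Phi(W)\big]\ge-4C\frac\tau dF.\qquad∎$$

**Proof of Theorem 4** A nonnegative submodular function is subadditive, so $F\le\lceil N/k\rceil\mathrm{OPT}\le2(N/k)\mathrm{OPT}$. With $\epsilon=4C\rho\,\mathrm{OPT}$, Proposition 1 and Theorem 3 give

$$f_\infty\le f_d\le f_\infty+\epsilon,\qquad\lambda_{f_d}\ge-2\epsilon.\tag{10}$$

Thus $f_\infty(\hat S)\ge f_d(\hat S)-\epsilon\ge\mathrm{OPT}-\epsilon$.

For greedy we follow the analysis of [2]. Let $O$ attain OPT, let $S_i$ be the set after round $i$, and put $u_i=Ef_d(S_i)$. The best $k$ options have total gain at least that of the nodes in $O\setminus S_i$. By (10),

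$$k(u_{i+1}-u_i)\ge Ef_d(S_i\cup O)-u_i-2\epsilon\ge Ef_\infty(S_i\cup O)-u_i-2\epsilon.$$

Each node lies in $S_i$ with probability at most $1-(1-1/k)^i$. Fact 2, applied to $f_\infty(\cdot\cup O)$, gives $Ef_\infty(S_i\cup O)\ge(1-1/k)^i\mathrm{OPT}$. Induction from $u_0=0$ yields

$$u_i\ge\frac ik\Big(1-\frac1k\Big)^{i-1}\mathrm{OPT}-2\epsilon\qquad(1\le i\le k).$$

Hence $Ef_\infty(S^g)\ge u_k-\epsilon\ge\mathrm{OPT}/e-3\epsilon$. ∎

## 2. Proofs Based on Echo Networks

We *superpose* independent networks by giving each node the tuple of its states in all of them. The functions $f_d$ and $f_\infty$ then add. In every component below, sufficiently distant states are exactly independent, and superposition preserves independence at any given time distance. Information is measured in units of $\log|\mathbb F|$.

**Proof of Lemma 1** The state $V_t$ is in bijection with $(w_s^j)_{1\le j\le m,\ t-L\le s\le t}$. Indeed, the storage nodes hold the terms with $s<t$, and $y_t$ then determines $w_t$. So the process is Markov, and states $L+1$ steps apart are independent. Let $T=A\setminus S$.

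Suppose $b\in S$, so that $\bar S=T$. The state $T_0$ is a function of $V_{-1}$. Its only entries not already in $T_{-1}$ are the $w_{-1}^j|_T$, and these are independent of $T_{\le-1}$. Hence $f_d(S)=f_\infty(S)=m\beta(S)$.

Suppose $b\notin S$. The vector $y_0$ is independent of $V_{\le-1}$, and all other entries of $V_0$ are functions of $V_{-1}$. Also $T_0$ is a function of $\bar S_{-1}$, because $w_{-1}^j|_T=y_{-1}^j|_T+w_{-1-L}^{j-1}|_T$. Therefore

$$f_d(S)=H\big(\sigma(w^m_{-l}),\ l\in\mathcal L\ \big|\ \bar S_{-d}^{-1}\big),$$

and the same holds with the infinite past. Since $w_s^m=\sum_{j=1}^my^j_{s-(m-j)L}$, the infinite past determines these secrets, so $f_\infty(S)=0$. In the finite window, $T_{-1}$ contains $w^m_{-l}|_T$ for each $l\in\mathcal L$, because $2\le l\le L$.

In Type I, the dealer's states at times $-d,\dots,-1$ involve only codewords whose time index is not divisible by $d+1$. The window therefore reveals exactly $w^1_{-l}|_T$ about each of the $p$ independent codewords $w^1_{-l}$. This gives $f_d(S)=p\gamma(S)$.

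In Type II, group the codewords $w_s^j$ by the value of $s-jL$. The groups are independent, and every entry of every state depends on only one group. The relevant group is $v_j=w^j_{-(m-j+1)L}$, $1\le j\le m$, with secret $\sigma(v_m)$. The dealer shows $v_1$ at time $-mL$, which is before the window. So, from this group, the window contains only differences $v_j-v_{j-1}$ and projections $v_j|_T$, including $v_m|_T$. All of these are functions of $v_m|_T$ and the full list of differences, and that list is independent of $v_m$. Hence $f_d(S)=\gamma(S)$.

Finally, if $d+1\le\tau-1$, take Type I with $p=\lfloor(\tau-1)/(d+1)\rfloor$. Otherwise take Type II with $L=\tau-1$ and $m=\lceil(d+1)/L\rceil$. In both cases $p/m\ge\frac{\tau-1}{2(d+1)}\ge\frac{\tau}{6d}$. ∎

**Proof of Theorem 1** Order $V$, and let $U_i$ be the set of nodes before $i$. For $i\notin S$, put

$$\xi_i(S)=H\big(X_{i,0}\mid(U_i\setminus S)_0,\ \bar S_{-d}^{-1}\big)-H\big(X_{i,0}\mid(U_i\cup S)_0,\ V_{-d}^{-1}\big).$$

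By the chain rule, these terms sum to $f_d(S)$. As $S$ grows, the first conditioning shrinks and the second grows, so $\xi_i$ is nondecreasing. Also $\xi_i(\emptyset)=0$. Thus $f_d$ lies in the cross-monotone cone, which is polyhedral and hence closed.

Conversely, by scaling and approximation it suffices to treat integer-valued $\xi_i$. Decomposing into level sets writes $f$ as a finite sum of terms $\mathbf 1[b\notin S]\,\xi(S)$. In each term, $\xi$ is Boolean and nondecreasing on the subsets of $A=V\setminus b$, with $\xi(\emptyset)=0$ and $\xi(A)=1$.

For such a term we use the scheme of [14]. Take a uniform secret bit. For each $T\subseteq A$ with $\xi(A\setminus T)=0$, independently split the bit into uniform XOR shares among the members of $T$. A set of nodes learns the bit if it contains such a $T$, and learns nothing about it otherwise. Hence $\gamma=\xi$.

By Lemma 1, the Type I network for this code has $f_d(S)/p\to\mathbf 1[b\notin S]\,\xi(S)$ as $p\to\infty$. Superposing these networks with a common $p$ gives $f_d/p\to f$. ∎

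**Proof of Theorem 5** Choose $p$, $m$ and $L$ as in Lemma 1, and work over $\mathbb F_2$.

(a) Take $A=\{1,2\}$ and $\mathcal C=\{00,11\}$, and let $\sigma$ be the common bit. Then $f_d$ vanishes on $\emptyset$, $\{1\}$ and $\{2\}$, while $f_d(A)=p$ and $F=m$. So $\varphi_{f_d}(A,\emptyset)=-(p/m)F$.

(b) Split $V$ into sets $A$ and $B$ with $|A|=2k$, so that $|B|\ge N/3\ge k$. For each $b\in B$, take an independent echo network with dealer $b$, code $\mathcal C=\mathbb F_2^A$ and $\sigma$ the identity. Put

$$\eta=\min\Big\{1,\frac{p|B|}{4mk}\Big\}\ge\min\Big\{1,\frac\rho{72}\Big\},\qquad\theta=\frac{2mk(1-\eta)}{|B|}.$$

For each pair $(a,b)\in A\times B$, also let $a$ generate an independent i.i.d. stream of entropy $\theta$, which $b$ copies one step later. This adds $\theta\,\mathbf 1[a\in S,b\notin S]$ to both $f_d$ and $f_\infty$. States of the whole network $\tau$ steps apart are independent.

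With $x=|S\cap A|$ and $y=|S\cap B|$, Lemma 1 gives

$$f_\infty(S)=\theta x(|B|-y)+my(2k-x),\qquad f_d(S)=f_\infty(S)+px(|B|-y).$$

Let $\kappa=(\theta+p)|B|$. Then $\kappa\ge2mk(1-\eta)+4mk\eta>2mk$. We have $f_d(S)\le\kappa x+2mky$, with equality when $y=0$. So the solutions of (WIN) are exactly the $k$-subsets of $A$.

Greedy also returns such a subset. At any $S\subseteq A$ with $|S|<k$, more than $k$ nodes of $A$ have gain $\kappa$, while every other option has gain at most $2mk$.

A $k$-subset of $A$ has $f_\infty=\theta k|B|=(1-\eta)\,2mk^2$. A $k$-subset of $B$ shows that $\mathrm{OPT}\ge2mk^2$. ∎

**Proof of Theorem 6** For the algorithm, run random greedy on $f_D$ with $D=\lceil120C\tau N/k\rceil$. In a linear network, the values of $f_D$ are computed from matrix ranks in polynomial time. Theorem 4 gives $Ef_d(S^g)\ge Ef_\infty(S^g)\ge\mathrm{OPT}/4$. By (10), the optimum of (WIN) is at most $(1+4C\rho)\mathrm{OPT}$.

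For hardness, take a cubic graph with vertex set $A$, $|A|=n$, and minimum vertex cover size $k$. Then $n/2\le k\le n$, and the reduction may try every $k$ in this range. Let $N$ be the prescribed multiple of $k$, and add a set $B$ of $N-n\ge N/3$ dealers.

Put $s=\lceil\alpha k\rceil$ with $\alpha$ from Fact 3. Choose a prime field of size $O(n)$ with a distinct evaluation point for each edge. The secret is a uniform polynomial of degree less than $s$. Its value at each edge is split into two uniform additive shares, one for each endpoint. This defines a linear code $\mathcal C$ of dimension $s+3n/2\le4k$.

Suppose $S$ leaves $u(S)$ edges uncovered. The nodes of $A\setminus S$ learn the values of the polynomial on those edges and nothing else about it. So $\gamma(S)=(s-u(S))_+$, and $\beta(S)\le4k$.

Superpose one echo network for each dealer, with parameters as in Lemma 1. A vertex cover of size $k$ has $f_d=ps|B|\ge\alpha pkN/3$. Any feasible $S$ with $u(S)\ge s$ has $f_d(S)\le4mk^2$. The ratio of these two bounds is at least $\alpha\rho/72$.

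An $(\alpha\rho/144)$-approximation therefore has expected value at least $8mk^2$. Since $f_d$ is polynomially bounded, polynomially many runs find, with high probability, a feasible $S$ with $f_d(S)>4mk^2$. This set has $u(S)\le s-1<\alpha k$. Adding one endpoint of each uncovered edge to $S\cap A$ gives a vertex cover of size less than $(1+\alpha)k$. By Fact 3, $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
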